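\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\newenvironment{proof}{\noindent\textit{Proof.}}{\hfill$\square$\medskip}

\begin{document}

\title{\bf Sharp Identifiability Conditions for Covariate Adjusted Functional Mixed Membership Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A covariate adjusted functional mixed membership model represents each curve as a convex combination of $K$ Gaussian features, built from $P$ basis functions, $R$ covariates, and $M$ pseudo-eigenfunctions. The existing identifiability result asks for $K(K+1)/2$ curves, each observed at more than $P$ points. In this manuscript, we show that its conditions are neither sufficient nor necessary, and we find the correct thresholds for almost every parameter value. When $P\ge\max(K,M)$, the smallest number of curves that identifies the mean, covariance, cross-covariance, and allocation structures is exactly $K(R+1)$, and we characterize the covariate designs that allow identification. When many curves are available, the number of points needed per curve does not depend on $P$. We determine it exactly when $K\ge3$ and $M\ge4$, and to within one point otherwise. It is about $\sqrt{2K}$ for large $M$, and two points suffice for every model with two or three features.
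\end{abstract}

\section{Introduction}

Mixed membership models describe heterogeneous data by letting each subject combine several latent features in its own proportions. For curves, \citet{marcoF} took the features to be dependent Gaussian processes, and \citet{marcoC} let the feature means vary with covariates in order to study alpha oscillations in children with autism spectrum disorder. A multilevel version appears in \citet{telesca}. The features and allocations are the objects of scientific interest in these models, so it matters which study designs determine them.

Most identifiability theory for mixed membership concerns the factorization of a matrix of means. Pure subjects or sufficiently scattered allocations make this factorization unique \citep{fu,chen}, and recent results of this kind cover sub-Gaussian data \citep{qing} and grade of membership models assisted by covariates \citep{xu}. \citet{dharmawan} identify a scalar model with two independent features and Beta allocations. These results do not apply when the feature means change from subject to subject, because there is then no common simplex of means to recover.

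The closest result is Lemma 2.1 of \citet{marcoC}, in the version of October 2024. It asserts identifiability from a full rank covariate design and at least $K(K+1)/2$ curves, each with more observations than basis functions. We replace both counts by sharp ones. The number of curves needed is $K(R+1)$, which is linear in $K$. The number of points needed per curve is, apart from a gap of one point when $K=2$ or $M\le3$, the first $n$ at which the mean and covariance of $n$ observations have at least $K$ degrees of freedom. Both results rest on the information that the covariance of a curve carries about its allocation. They hold for almost every true parameter, and they place no genericity assumption on competing parameters.

Section \ref{sec:model} specifies the model, and Section \ref{sec:existing} gives counterexamples to the existing lemma. Sections \ref{sec:dense} and \ref{sec:sparse} state the two thresholds, and Section \ref{sec:related} relates them to neighboring problems. We close with the questions that remain open. The proofs are in the Supplemental Materials.

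\section{Identifiability of the Covariate Adjusted Model}

\subsection{Model Specification}\label{sec:model}

Throughout, $P\ge K\ge2$ and $R,M\ge1$. Let $B(t)\in\R^P$ be the vector of basis functions. Subject $i$ has covariates $x_i\in\R^R$, observation times $t_{i1},\dots,t_{in_i}$, and an allocation $z_i=(Z_{i1},\dots,Z_{iK})'$ in the unit simplex. Write $\tilde x_i=(1,x_i')'$ and $S_i=[B(t_{i1})\cdots B(t_{in_i})]$, and let $Z$ have rows $z_i'$. Feature $k$ has mean coefficients $\mu_k=[\nu_k\ \eta_k]\in\R^{P\times(R+1)}$ and loadings $\Phi_k=[\phi_{k1}\cdots\phi_{kM}]\in\R^{P\times M}$. Its cross-covariance with feature $l$ is $\Sigma_{kl}=\Phi_k\Phi_l'$. Let $\mu(\cdot)$ and $\Phi(\cdot)$ be the linear maps on $\R^K$ sending the $k$th unit vector $e_k$ to $\mu_k$ and $\Phi_k$, and let $V(z)=\Phi(z)\Phi(z)'$. The model of \citet{marcoC} is
\begin{equation}\label{eq:model}
Y_i\sim\mathcal N\left\{S_i'\mu(z_i)\tilde x_i,\ S_i'V(z_i)S_i+\sigma^2I_{n_i}\right\},\qquad i=1,\dots,N,
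\end{equation}
independently over subjects, with parameter $\omega=(\mu,\Phi,Z,\sigma^2)$.

We call $\omega$ \emph{identifiable} if, for every $\omega^*$ of the same dimensions that gives the same distribution, there is an invertible matrix $A$ with $\one'A=\one'$ such that
\begin{equation}\label{eq:id}
z_i^*=Az_i,\qquad \mu^*(Az)=\mu(z),\qquad V^*(Az)=V(z),\qquad \sigma^{*2}=\sigma^2
\end{equation}
for all $i$ and $z$. We call it \emph{fully identifiable} if, in addition, $\Phi^*(Az)=\Phi(z)O$ for one orthogonal matrix $O$.

The likelihood cannot detect $A$, and the usual geometric conditions reduce it to label switching. The matrix $Z$ is \emph{separable} if every $e_k'$ is one of its rows. More generally, it is \emph{sufficiently scattered} if $Za\ge0$ implies $\one'a\ge\|a\|$, with equality only for nonnegative multiples of the $e_k$. Suppose that $Z$ and $Z^*$ are both sufficiently scattered. Following \citet{fu} and \citet{chen}, the rows $a_k'$ of $A$ satisfy
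$$|\det A|\le\prod_k\|a_k\|\le\prod_k\one'a_k\le(\one'A\one/K)^K=1.$$
The same holds for $A^{-1}$, so equality holds throughout and $A$ is a permutation matrix. Identifiability then determines $\nu_k$, $\eta_k$, $Z_{ik}$, $\sigma^2$, and $\Sigma_{kl}+\Sigma_{lk}$ up to the labels. Full identifiability also determines every $\Sigma_{kl}$, which is the conclusion sought by \citet{marcoC}.

\subsection{Limitations of the Existing Conditions}\label{sec:existing}

Lemma 2.1 of \citet{marcoC} assumes that (1) the $\tilde x_i$ span $\R^{R+1}$; (2) $Z$ is separable or sufficiently scattered, and the $z_iz_i'$ span the symmetric matrices; and (3) the curves are regularly sampled with $n_i>P$, using B-splines with equidistant knots. Both of the following examples can be sampled as in (3).

\medskip\noindent\textbf{Example 1.} Let $K=2$, $R=1$, $N\ge3$, and $x_i=Z_{i1}=(i-1)/(N-1)$, so that (1) and (2) hold. Since $Z_{i1}(1-x_i)-Z_{i2}x_i=0$, replacing $(\nu_1,\eta_1,\eta_2)$ by $(\nu_1+b,\eta_1-b,\eta_2-b)$ leaves the distribution unchanged for every $b\in\R^P$.

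\medskip\noindent\textbf{Example 2.} Take any design satisfying the three assumptions, let $M=KP$, and let the block matrix $(\Sigma_{kl})$ be positive definite. Adding a small skew-symmetric matrix to $\Sigma_{12}$, and its transpose to $\Sigma_{21}$, preserves positive definiteness and leaves $V(z)$ unchanged.

\medskip
The examples correspond to two steps of the original proof. One cancels $\tilde x_i$ from the mean of subject $i$, which would require observing that subject at $R+1$ affinely independent covariate values. The other treats $\Sigma_{kl}$ as symmetric. Some parameter values must also be excluded under any design, since identical features carry no information about $Z$. Below, ``almost every'' refers to Lebesgue measure.

\subsection{The Number of Curves}\label{sec:dense}

Let $W$ be the $N\times K(R+1)$ matrix with rows $(z_i\otimes\tilde x_i)'$.

\begin{theorem}\label{thm:dense}
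Consider model \eqref{eq:model} under the following assumptions:
\begin{enumerate}
\item $M\le P$.
\item The allocations $z_1,\dots,z_{N-K}$ are fixed and span $\R^K$.
\item Every $S_i$ has rank $P$, and $n_i>M$ for at least one $i$.
\end{enumerate}
For almost every $(\Phi,z_{N-K+1},\dots,z_N)$, and for all $\mu$, $\sigma^2$, and covariates, $\omega$ is fully identifiable if and only if $W$ has full column rank.
\end{theorem}

The second assumption leaves all but $K$ allocations free to lie on the boundary of the simplex, so it accommodates both geometric conditions. The proof shows that $2K$ curves already determine the covariance structure. The condition on $W$ is needed only for the mean, and it has a simple interpretation.

\begin{corollary}\label{cor:groups}
Fix the covariates, let $z_k=e_k$ for $k\le K$, and suppose that Assumptions 1 and 3 of Theorem \ref{thm:dense} hold. For almost every $(\Phi,z_{K+1},\dots,z_N)$, $\omega$ is fully identifiable if and only if there are $K$ disjoint groups of subjects in each of which the $\tilde x_i$ span $\R^{R+1}$. In particular, the smallest possible number of curves is $K(R+1)$.
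\end{corollary}

Thus the usual regression condition must hold $K$ times over. The earlier count $K(K+1)/2$ is too large when $K>2R+1$ and too small when $K<2R+1$. The second case study of \citet{marcoC} has two features, with log age, diagnosis, and their interaction as covariates. There the design condition is met by four children of distinct ages in each diagnostic group.

The bound $M\le P$ cannot be relaxed for $K=2$. \citet[Corollary 4.7]{hanselka} consider a positive semidefinite $P\times P$ real matrix polynomial in one variable with nonzero square-free determinant. They show that its factorizations with $P+1$ columns correspond bijectively, up to orthogonal transformations, to the representations of the determinant as a sum of two squares. For $M=P+1$ and almost every $\Phi$, the determinant of $V$ along the line $\one'z=1$ is square-free of degree $2P$, which gives $2^{P-1}$ inequivalent sets of loadings.

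When the pseudo-eigenfunctions are linearly independent, no further exceptional set is needed. Call features $k$ and $l$ \emph{adjacent} if $Z_{ik}Z_{il}>0$ for some $i$.

\begin{proposition}\label{prop:exact}
Suppose that $Z$ is separable, $[\Phi_1\cdots\Phi_K]$ has rank $KM$, and every $S_i$ has rank $P$. Then $\omega$ is fully identifiable if and only if $W$ has full column rank and the graph of adjacent features is connected.
\end{proposition}

In comparison, the earlier spanning condition on the $z_iz_i'$ forces this graph to be complete.

\subsection{The Number of Points per Curve}\label{sec:sparse}

Given $\sigma^2$, the mean and covariance of a curve observed at $n$ points have at most
$$d(n,M)=n+\sum_{a=1}^n\min(a,M)$$
degrees of freedom, while its allocation has $K-1$. Let $n_*$ be the least $n$ with $d(n,M)\ge K$. We consider the following sampling scheme, with $n$ points per curve.
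\begin{enumerate}
\item The times are independent draws from one distribution, under which $B(t)$ is not confined to a proper subspace, and $\max(n,3)$ draws almost surely give linearly independent vectors $B(t)$.
\item The covariates are independent and identically distributed, independent of the times, and not confined to an affine hyperplane.
\item Finitely many allocations are fixed arbitrarily. For the other subjects, the triples of times, covariates, and allocation are independent and identically distributed, and the allocation has a conditional density on the simplex given the times and covariates.
\end{enumerate}

\begin{theorem}\label{thm:sparse}
Consider model \eqref{eq:model} with any $M\ge1$.
\begin{enumerate}
\item[(a)] Suppose that $n>n_*$, or that $n=n_*\ge2$ and $M\ge\min(4,K-2)$. Under the scheme above, for almost every $(\mu,\Phi)$, with probability one $\omega$ is identifiable for all sufficiently large $N$. If $M\le P$, it is fully identifiable.
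\item[(b)] Fix any $N\ge K$, any covariates, and any times with all $n_i<n_*$, and let $z_k=e_k$ for $k\le K$. For almost every $(\mu,\Phi,z_{K+1},\dots,z_N)$, $\omega$ is not identifiable, even among parameters with the same pure subjects.
\end{enumerate}
\end{theorem}

For $M\ge4$, the exact threshold is two points when $3\le K\le5$, three when $6\le K\le9$, and four when $10\le K\le14$. For large $M$ it is $\lceil(\sqrt{8K+9}-3)/2\rceil$. Two points suffice for every $M$ when $K\le3$. The first sampling assumption holds for B-splines of degree at least $\max(n-1,2)$ and times with a positive density, because the spline space contains the polynomials of that degree. The second allows discrete covariates. The third allows pure subjects, as well as allocations that depend on the covariates.

\subsection{Relationship to Covariance Regression and Matrix Completion}\label{sec:related}

With known allocations, $V(z)$ has the form of the covariance regression of \citet{hoff}. Each covariance reveals $\Phi(z_i)$ only up to its own rotation, as in the problem of disentangling orthogonal matrices \citep{zhang}; here the coefficients relating the matrices are unknown as well. With known features, recovering an allocation is an instance of the transversality theorem of \citet{bendory}. Without the covariance and the covariates, Theorem \ref{thm:sparse} corresponds to the fact that completing a generic matrix of rank $r$ takes $r+1$ entries per column \citep{pimentel}.

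The proof of Theorem \ref{thm:dense} first reaches finitely many candidates and then removes the wrong ones with one more curve, in the spirit of \citet{sontag}. The proof of Theorem \ref{thm:sparse} recovers a quadratic map from its image. For this we use the uniqueness of minimal realizations of linear systems \citep{kalman} and the eigenvector test of \citet{hautus}, in the direction of every symmetric matrix, and show that the resulting change of coordinates does not depend on the direction. The rank argument for $\sigma^2$ is due to \citet{marcoC}.

\section{Discussion}

Identifying a covariate adjusted functional mixed membership model requires neither quadratically many curves nor densely observed ones. The two thresholds describe different designs and cannot in general be attained together, since the mean alone requires $\sum_in_i\ge KP(R+1)$.

Several questions remain. We have not determined the smallest $N$ for sparse designs or for $M>P$, and Theorem \ref{thm:sparse} leaves a gap of one point when $K=2$ or $M<\min(4,K-2)$. As in \citet{marcoC}, the allocations are treated as parameters. Their number grows with $N$, so our results do not by themselves imply consistency. The analysis of \citet{dharmawan} suggests that estimation near the thresholds may require large samples.

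\begin{thebibliography}{99}
\bibitem[Bendory et~al.(2024)]{bendory} T.~Bendory, N.~Dym, D.~Edidin, and A.~Suresh. A transversality theorem for semi-algebraic sets with application to signal recovery from the second moment and cryo-EM. arXiv:2405.04354, 2024.
\bibitem[Bochnak et~al.(1998)]{bcr} J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem[Chen et~al.(2023)]{chen} Y.~Chen, S.~He, Y.~Yang, and F.~Liang. Learning topic models: identifiability and finite-sample analysis. \emph{J. Amer. Statist. Assoc.}, 118, 2023.
\bibitem[Dharmawan and Chin(2026)]{dharmawan} S.~H.~Dharmawan and P.~Chin. When is membership graded? Identifiability and resolution limits of a graded Gaussian mixture model. arXiv:2611.21863, 2026.
\bibitem[Fu et~al.(2015)]{fu} X.~Fu, W.-K.~Ma, K.~Huang, and N.~D.~Sidiropoulos. Blind separation of quasi-stationary sources: exploiting convex geometry in covariance domain. \emph{IEEE Trans. Signal Process.}, 63, 2015.
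\bibitem[Hanselka and Sinn(2019)]{hanselka} C.~Hanselka and R.~Sinn. Positive semidefinite univariate matrix polynomials. \emph{Math. Z.}, 292, 2019. arXiv:1707.08261.
\bibitem[Hautus(1969)]{hautus} M.~L.~J.~Hautus. Controllability and observability conditions of linear autonomous systems. \emph{Indag. Math.}, 31, 1969.
\bibitem[Hoff and Niu(2012)]{hoff} P.~D.~Hoff and X.~Niu. A covariance regression model. \emph{Statist. Sinica}, 22, 2012.
\bibitem[Kalman(1963)]{kalman} R.~E.~Kalman. Mathematical description of linear dynamical systems. \emph{SIAM J. Control}, 1, 1963.
\bibitem[Marco et~al.(2024a)]{marcoF} N.~Marco, D.~\c{S}ent\"urk, S.~Jeste, C.~DiStefano, A.~Dickinson, and D.~Telesca. Functional mixed membership models. \emph{J. Comput. Graph. Statist.}, 33, 2024.
\bibitem[Marco et~al.(2024b)]{marcoC} N.~Marco, D.~\c{S}ent\"urk, S.~Jeste, C.~DiStefano, A.~Dickinson, and D.~Telesca. Covariate adjusted functional mixed membership models. arXiv:2410.00370, 2024.
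\bibitem[Pimentel-Alarc\'on et~al.(2016)]{pimentel} D.~L.~Pimentel-Alarc\'on, N.~Boston, and R.~D.~Nowak. A characterization of deterministic sampling patterns for low-rank matrix completion. \emph{IEEE J. Sel. Topics Signal Process.}, 10, 2016.
\bibitem[Qing(2026)]{qing} H.~Qing. Mixed membership sub-Gaussian models. arXiv:2604.22633, 2026.
\bibitem[Sontag(2002)]{sontag} E.~D.~Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.}, 12, 2002.
\bibitem[Stengle and Yukich(1989)]{stengle} G.~Stengle and J.~E.~Yukich. Some new Vapnik--Chervonenkis classes. \emph{Ann. Statist.}, 17, 1989.
\bibitem[Telesca et~al.(2026)]{telesca} D.~Telesca, N.~Marco, and E.~Landry. Mixed membership models for multilevel functional data. arXiv:2604.09910, 2026.
\bibitem[Xu and Gu(2026)]{xu} Z.~Xu and Y.~Gu. Covariate-assisted grade of membership models via shared latent geometry. arXiv:2601.17265, 2026.
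\bibitem[Zhang and Singer(2017)]{zhang} T.~Zhang and A.~Singer. Disentangling orthogonal matrices. \emph{Linear Algebra Appl.}, 524, 2017.
\end{thebibliography}

\newpage
\begin{center}\textbf{\large Supplemental Materials}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Let $\HH=\{z:\one'z=1\}$ and $\HH_0=\{z:\one'z=0\}$. In the proofs of identifiability, allocations may lie anywhere in $\HH$. A prime denotes the transpose without conjugation.

We use standard facts about semialgebraic sets \citep{bcr}. They are closed under projection, have finitely many connected components, and have positive measure only if they have interior. A nonempty semialgebraic set $E$ satisfies $\dim(\overline E\setminus E)<\dim E$. A semialgebraic surjection has a semialgebraic section, and a semialgebraic map on an open set is smooth on a dense open subset.

We also use the fiber dimension theorem, often in the following form, which we call a \emph{dimension count}. Let an auxiliary variable range over a set of dimension $p$, and suppose that for each of its values a semialgebraic condition on the parameter has codimension at least $q$. Then, for almost every parameter, the auxiliary values satisfying the condition form a set of dimension at most $p-q$, which is empty if $p<q$. The same holds for complex constructible sets. In that case the exceptional parameters lie in a proper algebraic set, whose real points have measure zero.

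\section{Proof of Theorem \ref{thm:dense}}

\begin{lemma}\label{lem:image}
For almost every $\Phi$, the map $V$ is injective on $\HH$, and the following holds for every $\Phi^*$. If $E=\{z\in\HH:V(z)\in V^*(\HH)\}$ has positive measure, then $V^*(Az)=V(z)$ for all $z$, for some invertible $A$ with $\one'A=\one'$.
\end{lemma}

\begin{proof}
Write $V(z)=\Lambda(zz')$ and $V^*(z)=\Lambda^*(zz')$, where $\Lambda$ and $\Lambda^*$ are linear maps on symmetric matrices. Since $P\ge K$, we may take $\Phi(z)$ to have first column $(z',0)'$ and all other columns zero. Then $\Lambda$ is injective, so it is injective for almost every $\Phi$. As $z=zz'\one$ on $\HH$, so is $V$.

The matrices $zz'$ with $z\in E$ span the symmetric matrices. Thus the range of $\Lambda^*$ contains that of $\Lambda$, so the ranges agree and $\Lambda^*$ is injective. The polynomial map $g(z)=\{(\Lambda^*)^{-1}\Lambda(zz')\}\one$ satisfies
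$$g(z)g(z)'=(\Lambda^*)^{-1}\Lambda(zz'),\qquad\one'g(z)=1$$
on $E$, and hence on $\HH$. The square of each coordinate of $g$ has degree at most two on $\HH$. Therefore $g(z)=Az$ there, with $\one'A=\one'$. The identity $V^*(Az)=V(z)$ extends to $\R^K$ by homogeneity, and $A$ is invertible because $V$ is injective on $\HH$.
\end{proof}

\begin{lemma}\label{lem:factor}
Let $M\le P$. For almost every $\Phi$, if $V^*=V$, then $\Phi^*(z)=\Phi(z)O$ for one orthogonal matrix $O$.
\end{lemma}

\begin{proof}
From $V^*(e_k)=V(e_k)$ we get $\Phi_k^*=\Phi_kO_k$ with $O_k$ orthogonal, and we may assume $O_1=I$. Keep only the first $M$ rows of all loadings. For $k\ge2$, set $G=\Phi_1^{-1}\Phi_k$ and $G^*=GO_k$. Evaluating $V=V^*$ at $e_k-\lambda e_1$ gives
$$J(\lambda):=(G-\lambda I)(G-\lambda I)'=(G^*-\lambda I)(G^*-\lambda I)',\qquad\lambda\in\mathbb C.$$
Taking determinants shows that $G$ and $G^*$ have the same eigenvalues. Almost every $G$ has $M$ distinct nonzero eigenvalues, at each of which $J$ has rank $M-1$. Indeed, the resultant of $\det(G-\lambda I)$ and $\tr\operatorname{adj}J(\lambda)$ is a polynomial in $G$ that is nonzero at a diagonal matrix with distinct entries. At an eigenvalue $\lambda$, the left eigenvectors of $G$ and $G^*$ both lie in the line $\ker J(\lambda)$. Hence $G^*=G$ and $O_k=I$.
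\end{proof}

\begin{lemma}\label{lem:finite}
Let $M\le P$ and $z_k=e_k$ for $k\le K$. For almost every $(\Phi,z_{K+1},\dots,z_{2K-1})$, only finitely many sets of the form $V^*(\HH)$ contain $V(z_1),\dots,V(z_{2K-1})$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ consist of the tuples $(G_1,\dots,G_{2K-1})$ of $P\times M$ matrices that lie in an affine space of dimension at most $K-1$ and have $\rank G_1=M$. Let $\mathcal A_0$ be the subset on which $G_1,\dots,G_K$ are affinely independent. It is dense in $\mathcal A$, since each tuple has the form $(\Phi(w_i))_i$ with $w_i\in\HH$, and we may perturb $\Phi$ and the $w_i$. It is a manifold of dimension $p=KPM+(K-1)^2$, with coordinates $(\Phi,z_{K+1},\dots,z_{2K-1})$ given by $G_i=\Phi(z_i)$. The orthogonal group acts freely on $\mathcal A$ by right multiplication and preserves $\gamma(G)=(G_iG_i')_i$. Thus the derivative of $\gamma$ on $\mathcal A_0$ has rank at most $p-\binom M2$.

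We show that this rank is attained. For each $k\ge2$, consider the linear map
\begin{equation}\label{eq:inj}
(U,\tilde U,u)\longmapsto\Phi_1U+\Phi_k\tilde U+\Phi(u),
\end{equation}
where $U,\tilde U$ are skew-symmetric and $u\in\HH_0$. Take $\Phi_1=[I\ 0]'$ and $\Phi_k=[D\ 0]'$, with $D=\operatorname{diag}(2,\dots,M+1)$. In the equation $U+D\tilde U+c(D-I)=0$, the diagonal gives $c=0$, and entries $(a,b)$ and $(b,a)$ give $U_{ab}=\tilde U_{ab}=0$. So \eqref{eq:inj} is injective when $u$ is restricted to multiples of $e_k-e_1$. The range of this restriction has codimension
$$PM-M(M-1)-1\ge P-1\ge K-2.$$
We can therefore choose the other $K-2$ differences $\Phi_l-\Phi_1$ to be independent modulo that range, which makes \eqref{eq:inj} injective. Consequently, for almost every $\Phi$, it is injective for all $k$, and all $\Phi_k$ and $\Phi_1+\Phi_k$ have rank $M$.

Fix such a $\Phi$, and let the last $K-1$ allocations be the midpoints $(e_1+e_k)/2$. For a matrix $G$ of rank $M$, the equation $\dot GG'+G\dot G'=0$ forces $\dot G=GU$ with $U$ skew-symmetric. A tangent vector in the kernel of the derivative of $\gamma$ thus has $\dot\Phi_k=\Phi_kU_k$. After subtracting a vector tangent to the orbit, $U_1=0$. If $u_k$ is the velocity of the $k$th midpoint, then
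$$\Phi_kU_k+2\Phi(u_k)=(\Phi_1+\Phi_k)\hat U_k$$
for some skew-symmetric $\hat U_k$. Injectivity of \eqref{eq:inj} gives $\hat U_k=U_k=0$ and $u_k=0$. The kernel therefore has dimension $\binom M2$.

Let $\mathcal A_1\subset\mathcal A_0$ be the set where the rank is $p-\binom M2$. Then $\mathcal B=\mathcal A\setminus\mathcal A_1$ has dimension less than $p$ and is a union of free orbits, so $\dim\gamma(\mathcal B)<p-\binom M2$. The fibers of $\gamma$ in $\mathcal A_1$ are manifolds of dimension $\binom M2$. Hence the points of $\mathcal A_1$ mapped into $\gamma(\mathcal B)$ form a set of dimension less than $p$. The fiber through any other point of $\mathcal A_1$ lies entirely in $\mathcal A_1$. Each orbit in that fiber is compact and has the dimension of the fiber, so it is a union of connected components. There are therefore finitely many such orbits.

Finally, if $V^*(z_i^*)=V(z_i)$ for $i\le2K-1$, then $(\Phi^*(z_i^*))_i$ lies in one of these orbits. Its first $K$ entries are affinely independent, so their affine hull is $\Phi^*(\HH)$. The orbit thus determines $V^*(\HH)$.
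\end{proof}

We now prove the theorem. Let $\omega^*$ give the same distribution as $\omega$. For a curve with $n_i>M$, both $\sigma^2$ and $\sigma^{*2}$ equal the smallest eigenvalue of its covariance matrix. Since every $S_i$ has rank $P$, we obtain
\begin{equation}\label{eq:moments}
V^*(z_i^*)=V(z_i),\qquad\mu^*(z_i^*)\tilde x_i=\mu(z_i)\tilde x_i,\qquad i=1,\dots,N.
\end{equation}
By Assumption 2, a fixed linear change of coordinates preserving $\HH$ turns $K$ of the fixed allocations into $e_1,\dots,e_K$. Number these first, followed by the $K$ free allocations.

Lemma \ref{lem:finite} leaves finitely many possibilities for $V^*(\HH)$, and hence for the set $E$ of Lemma \ref{lem:image}. These possibilities do not depend on $z_{2K}$, so almost every $z_{2K}$ avoids all those of measure zero. The exceptional set is semialgebraic, and so it is jointly null by Fubini's theorem. By \eqref{eq:moments}, $z_{2K}\in E$, so $E$ has positive measure. Lemma \ref{lem:image} gives $V^*(Az)=V(z)$. It also gives $z_i^*=Az_i$ for every $i$, because $V(A^{-1}z_i^*)=V(z_i)$. Lemma \ref{lem:factor} then gives $\Phi^*(Az)=\Phi(z)O$.

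With $\Delta_k=\mu^*(Ae_k)-\mu_k$, the second equation in \eqref{eq:moments} reads $[\Delta_1\cdots\Delta_K]W'=0$. If $W$ has full column rank, every $\Delta_k$ vanishes. Otherwise, a nonzero solution changes $\mu$ without changing $Z$ or the distribution. Since $Z$ has rank $K$, \eqref{eq:id} would force $A=I$, so $\omega$ is not identifiable. \hfill$\square$

\section{Proofs of Corollary \ref{cor:groups} and Proposition \ref{prop:exact}}

The preceding paragraph shows that full column rank of $W$ is necessary whenever $Z$ has rank $K$.

\medskip\noindent\textit{Proof of the corollary.} Expand a minor of $W$ of order $K(R+1)$ along its $K$ blocks of columns. Each term is a multiple of $\prod_k\det[\tilde x_i]_{i\in I_k}$, for disjoint sets $I_k$ of size $R+1$. If the required groups do not exist, all these minors vanish. If they exist, setting $z_i=e_k$ on the $k$th group gives full column rank. Perturb this choice so that $z_1,\dots,z_K$ are independent, and change coordinates so that they become $e_1,\dots,e_K$. This preserves the rank of $W$, so some minor is a nonzero polynomial in $(z_{K+1},\dots,z_N)\in\HH^{N-K}$. Since $N\ge K(R+1)\ge2K$, Theorem \ref{thm:dense} and Fubini's theorem complete the proof. \hfill$\square$

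\medskip\noindent\textit{Proof of the proposition.} If the graph is disconnected, reverse the sign of $\Phi_k$ on one component. This preserves the distribution but changes some $\Sigma_{kl}$.

Now let the graph be connected, and number the subjects so that $z_k=e_k$ for $k\le K$. Since $n_i\ge P>M$, \eqref{eq:moments} holds, and $\Phi^*(z_i^*)=\Phi(z_i)O_i$ with $O_i$ orthogonal. Applying a left inverse of $[\Phi_1\cdots\Phi_K]$ expresses $z_i\otimes O_i$ as a fixed linear function of $z_i^*$. Hence $D_{ab}\col(Z)\subset\col(Z^*)$, where $D_{ab}$ is diagonal with entries $(O_i)_{ab}$. Some linear combination $D=\operatorname{diag}(d_i)$ of these matrices is invertible, so $\col(Z^*)=D\col(Z)$.

Each diagonal matrix $\Gamma=D^{-1}D_{ab}$ therefore satisfies $\Gamma Z=ZG$ for some $G$. The first $K$ rows give $G=\operatorname{diag}(\Gamma_{11},\dots,\Gamma_{KK})$, so $\Gamma_{ii}=\Gamma_{kk}$ whenever $Z_{ik}>0$. By connectivity, $\Gamma$ is scalar. After rescaling $D$, we get $O_i=d_iO$ with $d_i=\pm1$. Since $\one\in\col(Z^*)$, the vector $(d_i)$ lies in $\col(Z)$, which means $d_i=\sum_kZ_{ik}d_k$. Adjacent features must then have the same sign, so $d_i$ is constant. Thus $\col(Z^*)=\col(Z)$, which gives $z_i^*=Az_i$ and $\Phi^*(Az)=\Phi(z)O_1$. The mean is recovered from $W$ as before. \hfill$\square$

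\section{Proof of Theorem \ref{thm:sparse}}

\subsection{One Set of Observation Times}

Let $m:\R^K\to\R^n$ and $\Psi:\R^K\to\R^{n\times M}$ be linear. Set $v(z)=\Psi(z)\Psi(z)'$ and $F=(m,v)$. In our application, $m(z)=S'\mu(z)\tilde x$ and $\Psi(z)=S'\Phi(z)$. When $S$ has rank $n$, the map $(\mu,\Phi)\mapsto(m,\Psi)$ is linear and onto, so statements about almost every $(m,\Psi)$ hold for almost every $(\mu,\Phi)$.

On pairs $(b,G)\in\R^n\times\R^{n\times M}$ with $G$ of full rank, the map $\pi(b,G)=(b,GG')$ is a submersion onto a manifold of dimension $d(n,M)$. Its fibers are the orbits of the orthogonal group. The next lemma is a version of a result of \citet{bendory}.

\begin{lemma}\label{lem:point}
Let $K\le d(n,M)$ and fix $z\in\HH$. For almost every $(m,\Psi)$, no other $w\in\HH$ satisfies $F(w)=F(z)$.
\end{lemma}

\begin{proof}
Fix $(m(z),\Psi(z))$ with $\Psi(z)$ of full rank, and vary the restriction of $(m,\Psi)$ to $\HH_0$. For each nonzero $u\in\HH_0$, the condition $F(z+u)=F(z)$ has codimension $d(n,M)>\dim\HH_0$. A dimension count applies.
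\end{proof}

The main step is to show that a piece of the image of $F$ determines $F$ itself.

\begin{lemma}\label{lem:key}
Let $n\ge2$ and $K\le\min\{d(n,M),\,n+(n-1)M\}$. For almost every $(m,\Psi)$ the following holds. Let $F^*=(m^*,v^*)$, where $m^*$ is linear and $v^*$ is any symmetric matrix of quadratic forms on $\R^K$. If $\{z\in\HH:F(z)\in F^*(\HH)\}$ has positive measure, then $F^*(Az)=F(z)$ for all $z$, for some invertible $A$ with $\one'A=\one'$.
\end{lemma}

\begin{proof}
Define the $(n+1)\times K$ matrix $L$ by $Lz=(\one'z,m(z)')'$. For a symmetric $n\times n$ matrix $\Omega$, define symmetric matrices $Q(\Omega)$ and $T(\Omega)$ by
$$z'Q(\Omega)z=\tr\{\Omega v(z)\},\qquad T(\Omega)=L'L+Q(\Omega).$$
Define $L^*$, $Q^*$, and $T^*$ from $F^*$ in the same way. The first two steps concern only $F$.

\medskip\noindent\textit{Step 1: regular points.} Call $z\in\HH$ regular if the linear map $\Gamma(\Omega,y)=Q(\Omega)z-L'y$ is onto $\R^K$ and its kernel contains a pair with $T(\Omega)$ invertible. The first requirement says that the derivative of $F$ at $z$ is injective on $\HH_0$. We claim that $z$ is regular for almost every $(m,\Psi,z)$.

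For an example, take $z=e_1$ and $\Psi(e_1)=G$ of full rank. On the hyperplane $\{(\dot b,\dot G):\tr(G'\dot G)=0\}$, the derivative of $\pi$ has rank at least $d(n,M)-1\ge K-1$. Let $(m,\Psi)$ map $\HH_0$ into this hyperplane so that its composition with that derivative is injective. Then $\Gamma$ is onto and $T(I)$ is positive definite. Moreover, $Q(I)e_1$ is orthogonal to $\HH_0$, so $\Gamma(I,y_1)=0$ for some $y_1$.

For general $(m,\Psi,z)$, project $(I,y_1)$ orthogonally onto $\ker\Gamma$. Where $\Gamma$ is onto, the projection $(\Omega,y)$ is a rational function of $(m,\Psi,z)$. The rational function $\det T(\Omega)$ is nonzero in the example, which proves the claim.

\medskip\noindent\textit{Step 2: a set of codimension three.} We claim that, for almost every $(m,\Psi)$, the set
$$\mathcal D=\{\Omega:\ Lu=0\text{ and }Q(\Omega)u=0\text{ for some nonzero }u\in\mathbb C^K\}$$
has codimension at least three among complex symmetric matrices. The matrices of rank at most $n-2$ have codimension three. It remains to consider those of rank $r\in\{n-1,n\}$, which have codimension $n-r$.

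Fix such an $\Omega$ and a nonzero $u$ with $\one'u=0$. Up to scale, $u$ has $K-2$ degrees of freedom. The equation $m(u)=0$ imposes $n$ conditions on $m$. The equation $Q(\Omega)u=0$ says that $\tr\{\Psi(w)'\Omega\Psi(u)\}=0$ for all $w$. Either $\Omega\Psi(u)=0$, which imposes $rM$ conditions on $\Psi$, or there are $K-1$ independent linear conditions on the restriction of $\Psi$ to a complement of $u$. By a dimension count, the part of $\mathcal D$ of rank $r$ has codimension at least
$$(n-r)+n+\min(rM,K-1)-(K-2).$$
If the minimum is $K-1$, this is at least $n+1\ge3$. Otherwise it equals $3+n+(n-1)M-K$ or $2+n+nM-K$, and both are at least three.

\medskip\noindent\textit{Step 3: an invariant of the image.} Fix $(m,\Psi)$ for which Step 2 holds and almost every $z$ is regular. The hypothesis provides a smooth map $g$ from an open subset of $\HH$ to $\HH$ with $F^*\circ g=F$. Choose a regular point $z_0$ in its domain. The derivative of $F$ is injective there, so $g$ is a diffeomorphism near $z_0$. Extend it to an open cone around $z_0$ by $g(tz)=tg(z)$ for $t>0$. On this cone, $g$ is a local diffeomorphism with $L^*g(z)=Lz$ and $v^*(g(z))=v(z)$. Thus the function
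$$f(z)=z'T(\Omega)z-2y'Lz$$
and its starred version satisfy $f=f^*\circ g$, for all $(\Omega,y)$.

By regularity, there is a pair $(\Omega_0,y_0)$ with $T(\Omega_0)$ invertible and $T(\Omega_0)z_0=L'y_0$. For $(\Omega,y)$ near this pair, $z=T(\Omega)^{-1}L'y$ lies in the cone and is a nondegenerate critical point of $f$. Then $g(z)$ is a nondegenerate critical point of $f^*$. Hence $T^*(\Omega)$ is invertible and $g(z)=T^*(\Omega)^{-1}L^{*\prime}y$. Applying $L^*$ and varying $y$, we find that
\begin{equation}\label{eq:transfer}
LT(\Omega)^{-1}L'=L^*T^*(\Omega)^{-1}L^{*\prime}
\end{equation}
for all $\Omega$ near $\Omega_0$.

\medskip\noindent\textit{Step 4: a change of coordinates for each direction.} Put $T_0=T(\Omega_0)$, $G=T_0^{-1}Q(\Omega)$, and $C_j=G^jT_0^{-1}L'$, with starred versions likewise. Expanding \eqref{eq:transfer} at $\Omega_0+t\Omega$ in powers of $t$ gives $LC_j=L^*C_j^*$ for all $j\ge0$. These identities are polynomial in $\Omega$, so they also hold for complex $\Omega$. Let $C=[C_0\cdots C_{K-1}]$. Since $C_i'T_0=LG^i$, we have $C_i'T_0C_j=LC_{i+j}$ and $C_i'Q(\Omega)C_j=LC_{i+j+1}$. Therefore
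\begin{equation}\label{eq:hankel}
C'T_0C=C^{*\prime}T_0^*C^*,\qquad C'Q(\Omega)C=C^{*\prime}Q^*(\Omega)C^*,\qquad LC=L^*C^*.
\end{equation}
Suppose that $C$ has rank $K$. Then the first matrix in \eqref{eq:hankel} has rank $K$, and its kernel equals both $\ker C$ and $\ker C^*$. So $C^*=A(\Omega)C$ for a unique invertible $A(\Omega)$, and \eqref{eq:hankel} gives
\begin{equation}\label{eq:congruence}
Q(\Omega)=A(\Omega)'Q^*(\Omega)A(\Omega),\qquad L=L^*A(\Omega).
\end{equation}
By Cramer's rule, $A$ is a rational function with no pole where $\rank C=K$. Replacing $\Omega$ by $t\Omega$ multiplies both $C_j$ and $C_j^*$ by $t^j$, so $A(t\Omega)=A(\Omega)$ for $t\ne0$.

\medskip\noindent\textit{Step 5: the change of coordinates is constant.} Suppose that $\rank C<K$. By the identity $C_i'T_0=LG^i$ and the Cayley--Hamilton theorem, $\bigcap_{i\ge0}\ker(LG^i)$ is a nonzero subspace invariant under $G$. It contains an eigenvector $u$, for which $Lu=0$ and
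$$Q(\Omega)u=\lambda T_0u=\lambda Q(\Omega_0)u.$$
Thus $\Omega\in\mathcal D+\mathbb C\Omega_0$, and this set has codimension at least two by Step 2. A rational function that is not a polynomial has poles along a hypersurface, so the entries of $A$ are polynomials. They are homogeneous of degree zero, so $A$ is constant. It is real because it is real at real $\Omega$. Equation \eqref{eq:congruence} now holds for all $\Omega$, and it says that $v^*(Az)=v(z)$, $m^*(Az)=m(z)$, and $\one'A=\one'$.
\end{proof}

\subsection{Overlapping Sets of Observation Times}

Lemma \ref{lem:key} gives a separate matrix $A$ for each set of times. To compare them, let $I$ be a set of rows of $(m,\Psi)$. Let $\GG_I$ be the group of invertible matrices $g$ with $\one'g=\one'$, $m_a(gz)=m_a(z)$, and $v_{ab}(gz)=v_{ab}(z)$ for all $z$ and all $a,b\in I$.

\begin{lemma}\label{lem:glue}
The following statements hold for almost every $(m,\Psi)$.
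\begin{enumerate}
\item[(i)] If $K\le d(|I|,M)$, then $\GG_I$ is trivial.
\item[(ii)] If $|I|=n-1\ge2$, $M\ge4$, and $K\le d(n,M)$, then $\GG_I$ is trivial.
\item[(iii)] If $K\le\min(5,M+2)$, and $g_a\in\GG_{\{a\}}$ satisfy $g_1g_2g_3=I_K$, then $g_1=g_2=g_3=I_K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Lemma \ref{lem:point}, applied at $e_1,\dots,e_K$.

For (ii), let $I=\{1,\dots,s\}$ with $s=n-1$, and put $r=\min\{M,\max(n,4)\}$. Then $4\le r\le n+1\le2s$, and
$$K\le d(n,M)=n+nr-\binom r2\le sr+n-2.$$
Let $\ell_1=\one$, and let $\ell_2,\dots,\ell_n$ be the coefficient vectors of $m_1,\dots,m_s$. Let $Q_{ab}$ be the symmetric matrix of $v_{ab}$, and set $Q=\sum_aQ_{aa}+\sum_{j\ge3}\ell_j\ell_j'$. Call these data \emph{cyclic} if $Q$ is invertible and the vectors $Q^{-1}\ell_j$ generate $\R^K$ under the matrices $Q^{-1}Q_{ab}$. Any $g\in\GG_I$ satisfies $g'\ell_j=\ell_j$, $g'Q_{ab}g=Q_{ab}$, and $g'Qg=Q$. It therefore fixes those vectors and commutes with those matrices, so $g=I_K$ for cyclic data. Cyclicity is a Zariski open condition and is invariant under changes of coordinates in $\R^K$. Hence one cyclic example with any $\ell_1\ne0$ suffices.

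Place $\min(K,sr)$ coordinates of $z$ in the cells of an $s\times r$ array, filling one column at a time. Pad the array with zeros to obtain $\Psi(z)$. At most $n-2$ coordinates remain. Let $\ell_3,\dots,\ell_n$ be their unit vectors, followed by zero vectors, so that $Q=I_K$. Mark one occupied cell in each nonempty column, with at most two marks per row. This is possible because $r\le2s$ and at most one column is partly filled. Let $\ell_1$ be the sum of the unit vectors of the first marks in the rows, and $\ell_2$ that of the second marks. The vectors $Q_{aa}\ell_1$ and $Q_{aa}\ell_2$ include all marked unit vectors. The matrices $2Q_{ab}$ carry these to every other occupied cell of the same column, so the example is cyclic.

For (iii), let $\psi_a$ be row $a$ of $\Psi$. Since $K-2\le M$, we may restrict to parameters for which, for each $a$, the forms $\one'z$ and $m_a(z)$ are independent and $\psi_a$ is injective on their common kernel. Then $\GG_{\{a\}}$ preserves the positive definite form $(\one'z)^2+m_a(z)^2+\|\psi_a(z)\|^2$ and fixes a plane pointwise. Its dimension is thus at most $\binom{K-2}2$. Each of its elements has $\rho=\rank(g-I_K)\le K-2$, the kernel and range of $g-I_K$ are complementary, and $\det g=-1$ if $\rho=1$.

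For a fixed $g$, membership in $\GG_{\{c\}}$ requires $m_c$ to vanish on the range of $g-I_K$. It also requires $\psi_c$, which is injective on that range, to map the range and the kernel to orthogonal subspaces. This has codimension at least $\rho+\rho(K-\rho)$, which is at least $K$ when $\rho\ge1$ and at least $2K-2$ when $\rho\ge2$. For $K\le5$, we have $\binom{K-2}2<K$ and $2\binom{K-2}2<2K-2$. Dimension counts therefore show that, for distinct $a,b,c$, the group $\GG_{\{a\}}\cap\GG_{\{c\}}$ is trivial and every element of $\GG_{\{a\}}\GG_{\{b\}}\cap\GG_{\{c\}}$ has $\rho\le1$.

So if $g_1g_2g_3=I_K$, each factor is the identity or has determinant $-1$. At least one is then the identity. The other two are mutual inverses and lie in a trivial intersection.
\end{proof}

\subsection{Proof of Part (a)}

The hypotheses lead to three cases, matching the three parts of Lemma \ref{lem:glue}.
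\begin{enumerate}
\item[(i)] If $n>n_*$, then $K\le d(n-1,M)\le(n-1)(M+1)$.
\item[(ii)] If $n=n_*\ge3$, then $M\ge4$, since $K-2\le M\le3$ would give $K\le d(2,M)$. Here $K\le d(n,M)\le n+3+(n-2)M$.
\item[(iii)] If $n=n_*=2$, then $K\le\min(5,M+2)$.
\end{enumerate}
In each case $K\le n+(n-1)M$, so Lemma \ref{lem:key} applies.

Draw auxiliary times $\tau_1,\dots,\tau_{P+1}$ and covariates $x^{(0)},\dots,x^{(R)}$ independently from the sampling distributions. With some probability $p_0>0$, the matrix $S_0=[B(\tau_1)\cdots B(\tau_{P+1})]$ has rank $P$ and the covariates are affinely independent. By the first sampling assumption and Fubini's theorem, almost every $(\mu,\Phi)$ has the following properties:
\begin{itemize}
\item The conclusion of Lemma \ref{lem:image} holds, as does that of Lemma \ref{lem:factor} if $M\le P$.
\item Almost surely, the conclusions of Lemmas \ref{lem:key} and \ref{lem:glue} hold at every $x^{(r)}$ for all relevant subsets of the auxiliary times.
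\item Almost surely, the conclusion of Lemma \ref{lem:point} holds for every subject at its own times, covariates, and allocation.
\end{itemize}
Fix such a $(\mu,\Phi)$, and choose $\epsilon>0$ with $(R+1)\binom{P+1}{n}\epsilon<p_0$.

For $\theta=(\mu^*,\Phi^*,\delta)$, let $\mathcal E_\theta$ be the set of triples $(S,x,z)$ for which some $z^*\in\HH$ satisfies
$$S'\mu^*(z^*)\tilde x=S'\mu(z)\tilde x,\qquad S'V^*(z^*)S+\delta I_n=S'V(z)S.$$
These sets are the sections of one semialgebraic set, so they form a Vapnik--Chervonenkis class \citep{stengle}. Their empirical frequencies therefore converge to their probabilities, almost surely and uniformly in $\theta$. Thus, almost surely, for all large $N$ every $\mathcal E_\theta$ that contains the whole sample has probability greater than $1-\epsilon$.

Take such an $N$, let $\omega^*$ give the same distribution as $\omega$, and set $\delta=\sigma^{*2}-\sigma^2$. Then $\mathcal E_\theta$ contains the sample. Call $(S,x)$ good if $\{z:(S,x,z)\in\mathcal E_\theta\}$ has positive measure in $\HH$. Because the allocation has a conditional density, $(S,x)$ is good with probability greater than $1-\epsilon$. By a union bound, we can fix auxiliary draws that have all the properties above and for which every set $J$ of $n$ auxiliary times is good with every $x^{(r)}$.

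Fix $r$. For each $J$, apply Lemma \ref{lem:key} with $v^*(z)=S'V^*(z)S+\delta(\one'z)^2I_n$ to obtain a matrix $A_J$. For two sets $J$ and $\tilde J$, we have $A_J^{-1}A_{\tilde J}\in\GG_{J\cap\tilde J}$. In cases (i) and (ii), Lemma \ref{lem:glue} shows that $A_J=A_{\tilde J}$ when the sets differ by one exchange. In case (iii), it gives the same conclusion from the identity
$$(A_{ac}^{-1}A_{ab})(A_{ab}^{-1}A_{bc})(A_{bc}^{-1}A_{ac})=I_K.$$
Exchanges connect all sets $J$, so the $A_J$ share a value $A_r$. Every pair of auxiliary times lies in some $J$, and therefore
$$S_0'\{V(z)-V^*(A_rz)\}S_0=\delta I_{P+1},\qquad z\in\HH.$$
The left side has rank at most $P$. Hence $\delta=0$ and $V^*(A_rz)=V(z)$. Since $V$ is injective on $\HH$, all the $A_r$ equal one matrix $A$.

The means give $S_0'\{\mu^*(Az)-\mu(z)\}\tilde x^{(r)}=0$ for $r=0,\dots,R$, so $\mu^*(Az)=\mu(z)$. Lemma \ref{lem:point} now gives $A^{-1}z_i^*=z_i$ for every subject, which proves \eqref{eq:id}. If $M\le P$, Lemma \ref{lem:factor} gives full identifiability. \hfill$\square$

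\subsection{Proof of Part (b)}

For $i>K$, keep $r_i=\rank S_i$ independent columns of $S_i$, and let $F_i$ be the corresponding map on $\HH$. Given $\sigma^2$, the value $F_i(z_i)$ determines the distribution of $Y_i$. For almost every parameter, $z_i$ is interior to the simplex, the sampled loadings at $z_i$ have full rank, and the derivative of $F_i$ has constant rank near $z_i$. Near $z_i$, the map $F_i$ then takes values in a manifold of dimension $d(r_i,M)\le K-1$, which does not depend on $\mu$.

If the derivative has rank less than $K-1$ for some $i$, the constant rank theorem lets us move $z_i$ without changing $F_i(z_i)$. Otherwise, every $F_i$ is a local diffeomorphism onto its manifold. Choose nonzero $b\in\R^P$ and $w\in\R^{R+1}$ with $w'\tilde x_1=0$, and replace $\mu_1$ by $\mu_1+\epsilon bw'$. The distributions of the first $K$ curves do not change. For small $\epsilon$, the implicit function theorem gives interior allocations that restore the distributions of all other curves.

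In either case we obtain a different $(\mu,Z)$ with the same distribution and the same pure subjects. The pure subjects force $A=I_K$ in \eqref{eq:id}, so $\omega$ is not identifiable. \hfill$\square$

\end{document}
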